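# Tight Space Bounds for Tracking Top Distinct Frequencies over Polynomial-Length Update Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A SYN flood can be recognized by the number of distinct sources holding half-open connections to its victim. Ganguly, Garofalakis, Rastogi and Sabnani showed how to track the $k$ destinations for which this frequency is largest, under insertions and deletions. We determine the space needed for this task.

Consider $m$ addresses and streams of length between $m$ and $m^{O(1)}$ in which no count becomes negative. Suppose that the number of live pairs is at most $H$ times the $k$-th largest frequency. For relative error $\epsilon$ and failure probability $\delta$, both at least $m^{-O(1)}$, we give a synopsis of
$$O\big(H\epsilon^{-2}\log(H/\delta)\log m\log\log m+H\log^2m\big)$$
bits, with worst-case update time $O(\log^2m)$ and query time $O(k)$. We prove a matching space lower bound when $k$ is chosen at query time, $\epsilon$, $\delta$ and $1/H$ are below absolute constants, and $H\epsilon^{-2}\log(H/\delta)\le m^{1-\Omega(1)}$. The first term is necessary even for $k=1$.

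**Keywords:** data streams, top-$k$ distinct frequencies, deletions, space lower bounds.

## 1 Introduction

Traffic volume does not separate a denial-of-service attack from a surge of legitimate demand. Ganguly, Garofalakis, Rastogi and Sabnani [7] therefore proposed to monitor the *distinct-source frequency* of each destination. A source-destination pair is inserted when a connection is requested and deleted when the handshake completes. The monitor reports the $k$ destinations with the most distinct sources still pending.

The cost of doing so depends on a bound $H$ on the ratio between the number of live pairs and the $k$-th largest frequency. In this introduction there are $m$ addresses, the stream length satisfies $m\le n\le m^{O(1)}$, and $1/\epsilon,1/\delta\le m^{O(1)}$.

**Prior Work.** The main theorem of [7] (Theorem 5.1 there) gives a tracker with $O(H\epsilon^{-2}\log^5m)$ bits, update time $O(\log^3m)$ and query time $O(k\log m)$. Related problems have been studied under the names of superspreaders [18], multigraph streams [3] and heavy distinct hitters [1, 13], largely for streams without deletions.

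With deletions, the best benchmark we know comes from the sampler of Barkay, Porat and Shalem [2], which extracts $s$ distinct items from $O(s\log^2m)$ bits. The estimator of [7] needs $s=\Theta(H\epsilon^{-2}\log(H/\delta))$, giving $O(H\epsilon^{-2}\log(H/\delta)\log^2m)$ bits. Updates to this sampler are faster than ours, but each query must extract the whole sample.

For a single destination the problem is $L_0$ estimation. At constant failure probability, Kane, Nelson and Woodruff [11] solve it in $O(\epsilon^{-2}\log m\,(\log(1/\epsilon)+\log\log n))$ bits. Woodruff and Yang [20] prove a lower bound of $\Omega(\epsilon^{-2}\log m\log\log n)$, which matches it when $1/\epsilon$ is polylogarithmic. We know of no matching bounds for the top-$k$ problem.

**Our Contributions.**

- **A smaller tracker.** Theorem 5.1 achieves the bounds in the abstract. It improves the space, update time and query time of [7]. Its space is below the sampling benchmark by a factor of order $\min\{\log m/\log\log m,\ \epsilon^{-2}\log(H/\delta)\}$. It also needs a weaker promise, since only the mass outside the top $k$ matters.
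- **A matching lower bound.** In the parameter range stated in the abstract, Theorem 6.3 shows that the factors $H$, $\epsilon^{-2}$, $\log(H/\delta)$, $\log m$ and $\log\log n$ are all necessary together, even to report one destination. It also gives the term $k\log^2m$, which matches our second term when $k=\Theta(H)$.

The design draws on several known ideas. Sharing cells among destinations follows the virtual bitmaps of Yoon et al. [21]. Testing cells modulo a random prime follows [11], and we remove the bias of that test by multilevel Monte Carlo [8]. Short names combined with error-correcting codes appear in heavy-hitter sketches such as [12]. We also use stacked recovery tables [5], the singleton test of [6], Space-Saving [14] and global rebuilding [17]. Sources for the lower-bound techniques are given in Section 6.

## 2 System Model and Problem Formulation

**Stream-Processing Model.** The stream has at most $n$ updates $(u,v,\pm1)$ with $u,v\in[m]$, and it is fixed independently of the algorithm's coins. The net count $x_{uv}$ of each pair is always nonnegative. A pair is *live* if $x_{uv}>0$. Let $f_v=|\{u:x_{uv}>0\}|$ and $U=\sum_vf_v$, and order the destinations so that $f_{v_1}\ge f_{v_2}\ge\cdots$.

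Logarithms are binary, and $\ell=\lceil\log(mn/(\epsilon\delta))\rceil$. Time is measured on a RAM with $\Theta(\ell)$-bit words and unit-cost arithmetic, including multiplication in binary fields. Stored hash seeds count towards space. Initialization before the stream is not timed.

**Problem Formulation.** Define the *load* at threshold $\tau$ by
$$\Lambda(\tau)=\sum_v\min\{1,f_v/\tau\}.$$
Given a capacity $H\le m$, call $k$ *admissible* if $f_{v_k}\ge1$ and
$$\Lambda(f_{v_k})=k+\sum_{i>k}f_{v_i}/f_{v_k}\le H.$$
The condition $U/f_{v_k}\le H$ of [7] implies admissibility.

> **Top-$k$ tracking.** At any given time, for an admissible $k$, return $k$ destinations with estimates $\hat f_v$. With probability at least $1-\delta$, every returned $v$ must satisfy $f_v\ge(1-\epsilon)f_{v_k}$ and $|\hat f_v-f_v|\le\epsilon f_v$.

The function $\Lambda(\tau)$ is nonincreasing and $\tau\Lambda(\tau)$ is nondecreasing. Hence, if $\Lambda(F)\le H$ and $c\ge1$, then
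$$\Lambda(\tau)\le cH\ \text{ for all }\tau\ge F/c,\qquad |\{v:f_v\ge F/c\}|\le cH.\tag{1}$$
One update changes $\Lambda(\tau)$ by at most $1/\tau$.

## 3 The Shared-Pool Synopsis

Round $H$ up to a power of two. Choose a power of two $b=\Theta(\epsilon^{-2})$ and an odd integer
$$R=\Theta\big(\log(H/\delta)+\log\ell/\log b\big),$$
both with sufficiently large constants. Then $R=O(\ell)$. Considering $b\ge\sqrt\ell$ and $b<\sqrt\ell$ separately gives
$$Rb=O\big(\epsilon^{-2}\log(H/\delta)+\sqrt\ell\log\ell\big).\tag{2}$$
The *levels* are the powers of two $\tau$ with $2b\le\tau\le m$. Note that $\sum_\tau b/\tau\le1$.

We use the following theorem of Even et al. [4].

**Fact 3.1.** *If $\xi_1,\xi_2,\dots$ are finitely many $K$-wise independent uniform variables on a finite set, then every* rectangle *event $\{\xi_i\in A_i\text{ for all }i\}$ has probability within $2^{-\Omega(K)}$ of $\prod_i\Pr[\xi_i\in A_i]$.*

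Fix $K=\Theta(\log b)$ so that this error is at most $b^{-4}$, even under $(K-2)$-wise independence.

**Compressed Vectors.** Let $D=\log b+1$. Draw $p_1,\dots,p_D$ independently and uniformly from the first $8\ell$ primes. Draw a random affine permutation $\pi$ of $\mathbb F_b$, identified with $\{0,\dots,b-1\}$, and put $I_d=\{i:\pi(i)<b/2^{d-1}\}$.

The *compressed form* of $y\in\{0,\dots,n\}^b$ stores $y_i\bmod p_d$ for every $d$ and every $i\in I_d$. It has fewer than $2b$ residues and takes $O(b\log\ell)$ bits. A coordinate can be updated or copied in $O(\log b)$ time.

**The Data Structure.** The synopsis has three parts, with independent randomness.

*1. Pools.* There are $R$ independent repetitions. Each has a $K$-wise independent function $\phi$ that gives a pair at most one label $(\tau,i)$, where $\tau$ is a level and $i\in[b]$. Each label $(\tau,i)$ has probability $1/\tau$. Each repetition also has a $K$-wise independent function $h:[m]\times[b]\to\mathbb Z_B$, where $B=16H$. For every level $\tau$ and $a\in\mathbb Z_B$, it stores the compressed form of
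$$Y_{\tau,a}[i]=\sum\{x_{uw}:\phi(u,w)=(\tau,i),\ h(w,i)=a\}.$$
All compressed vectors in a repetition share their primes and permutation.

*2. Small-frequency tables.* There are again $R$ independent repetitions. Each has a $K$-wise independent $\psi:[m]\to[b]$, which defines the entries
$$\alpha_{v,i}=\sum_{u:\psi(u)=i}x_{uv}.$$
These entries are hashed, pairwise independently, into each of the tables $d=0,\dots,\lceil\log_4(8Hb)\rceil$. Table $d$ has $256\cdot8Hb/2^d$ buckets and its own hash function. Identifying the indices $(v,i)$ with integers $e$, a bucket stores $\sum\alpha_e$, $\sum e\alpha_e$ and $\sum e^2\alpha_e$.

*3. The finder.* Let $C\le b$ be a large constant power of two. Level $\tau=2^j$ uses
$$\lambda=\min\{\lceil j/2\rceil,R\},\qquad r_\tau=\lceil R/\lambda\rceil.$$
It has $r_\tau$ independent *trials* of $\lambda$ *rows* each. Destinations are encoded by a Reed–Solomon code of length $\lambda$ and dimension $\lceil\lambda/2\rceil$, over a prime field with $O(\ell/\lambda+\log\ell)$-bit elements. This code corrects $\lambda/4$ errors.

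Each trial gives every destination a *name* in $[C^3H2^\lambda]$. Each row samples pairs at rate $C/\tau$ and hashes names to $C^3H$ buckets. All these functions are pairwise independent. Each row also has a prime $p$, uniform among the $C\ell$ smallest primes above $\ell$.

A bucket in the $s$-th row of a trial stores, modulo $p$, the sum of $x_{uw}$ over the sampled pairs whose destination's name hashes to it. For each base-$\ell$ digit position, it also stores the same sum weighted by that digit of the $s$-th code symbol of $w$.

Each level has at most $2R$ rows and $R$ trials. Rows or trials with the same number share their seeds across levels, with hash values truncated as needed. A row's sampling function assigns each pair to at most one level, which is possible because $\sum_\tau C/\tau\le1$.

**Maintenance.** Every stored quantity is linear in $x$. An update takes $O(\ell)$ time per repetition or row, and $O(\ell^2)$ time in all.

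The pools take $O(HRb\,\ell\log\ell)$ bits, and the small-frequency tables take $O(HRb\,\ell)$ bits. A finder bucket takes $O(\log\ell+\ell/\lambda)$ bits, so level $\tau$ of the finder takes $O(H(R\log\ell+r_\tau\ell))$ bits. Moreover,
$$\sum_\tau r_\tau\le\sum_{j\le\ell}(1+2R/j)=O(\ell+R\log\ell).$$
By (2), the total space, including seeds, is
$$O\big(H\epsilon^{-2}\log(H/\delta)\,\ell\log\ell+H\ell^2\big).\tag{3}$$

## 4 Frequency Estimation using the Synopsis

We repeatedly use the following bound. If $R$ independent estimates each leave an interval with probability at most $p$, their median leaves it with probability at most $(4p)^{R/2}$.

Estimates are rounded down to $O(\log b)$ bits of precision and computed in $O(\ell)$ time. The rounding affects only constants, and we omit it.

**Counting Zeros.** Say that coordinate $i$ of $y$ has *type* $d$ if $p_d$ is the first of the chosen primes that does not divide $y_i$. For $i\in I_d$, the compressed form reveals whether $i$ has type $d$. Let $\hat a_d$ be the fraction of $I_d$ having type $d$, and put $\hat z=1-\sum_d\hat a_d$. This number takes $O(\log b)$ bits and can be maintained along with the coordinates.

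**Lemma 4.1.** *If $z$ is the fraction of zeros in a fixed vector $y$, then $(\mathbf E(\hat z-z)^2)^{1/2}\le3/\sqrt b$.*

*Proof.* A nonzero coordinate has at most $\ell$ prime factors, so each $p_d$ divides it with probability at most $1/8$. Let $a_d$ be the fraction of all coordinates having type $d$. Then $\mathbf Ea_d\le8^{1-d}$.

Given the primes, $\hat a_d$ has mean $a_d$. Its variance is at most $a_d/|I_d|$, because membership events for $I_d$ are pairwise negatively correlated. Thus
$$\mathbf E(\hat a_d-a_d)^2\le4^{1-d}/b.$$
The fraction of coordinates that are nonzero but have no type has second moment at most $8^{-D}\le1/b$. The triangle inequality in $L_2$ completes the proof. ∎

**Records for Large Frequencies.** A *record* for destination $v$ at level $\tau$ has two compressed vectors $y,y'$ in each repetition. It is built gradually. At some time $t_i$ we *copy column $i$* by setting
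$$y_i=Y_{\tau,h(v,i)}[i],\qquad y'_i=Y_{\tau,h(v,i)+1}[i].$$
Afterwards, updates to $v$ with label $(\tau,i)$ are applied to $y_i$, and nothing else changes that column. Thus $y_i$ contains the current contribution of $v$ plus frozen noise from other destinations. The vector $y'$ measures that noise. Copying times may differ between columns and between repetitions.

Once the record is complete, a repetition estimates the zero fractions of $y,y'$ by $\hat z,\hat z'$. It reports $0$ if $\hat z'<1/4$. Otherwise it reports the $g\in[0,2\tau]$ for which $(1-1/\tau)^g$ is closest to $\hat z/\hat z'$. Let $\tilde f\le2\tau$ be the median report.

**Lemma 4.2.** *Fix the copying times and a time at which the record is complete.*

*(a) Except with probability $b^{-R/4}$, we have $\tilde f\le f_v+\tau/4$.*

*(b) Except with probability $2^{-R}$, we have $\tilde f\le f_v+\epsilon\tau/8$ and, provided $\Lambda(\tau)\le8H$ at all copying times, $\tilde f\ge\min\{f_v,2\tau\}-\epsilon\tau/8$.*

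*Proof.* Consider one repetition, and let $z,z'$ be the true zero fractions. First suppose that $\phi$ and $h$ are fully random. Put $\beta=(1-1/\tau)^{f_v}$ and
$$\theta_i=\prod_{w\ne v}\Big(1-\frac{1-(1-1/\tau)^{f_w(t_i)}}{B}\Big),\qquad\theta=\frac1b\sum_i\theta_i.$$
Counts are nonnegative, so a coordinate is zero exactly when no live pair contributes to it. Hence $\mathbf Ez=\beta\theta$ and $\mathbf Ez'=\theta$. Under the load condition, $\theta_i\ge1-8H/B=1/2$.

Given $h$, the event $y_i=0$ says that no pair in a certain set $P_i$ has label $(\tau,i)$. Labels are mutually exclusive, so for $i\ne i'$,
$$\Pr[y_i=y_{i'}=0\mid h]\le(1-1/\tau)^{|P_i|+|P_{i'}|}.$$
The sets $P_i$ and $P_{i'}$ are independent. The zero indicators therefore have nonpositive covariances, and $\operatorname{Var}z\le1/(4b)$. The same holds for $z'$.

Now restore limited independence. For fixed $h$, the events $y_i=0$ and $y_i=y_{i'}=0$ are rectangles in $\phi$. For fixed $\phi$, $h(v,i)$ and $h(v,i')$, they are rectangles in the remaining values of $h$. Two applications of Fact 3.1 change their probabilities by at most $2b^{-4}$. So $\mathbf E(z-\beta\theta)^2\le1/b$, and likewise $\mathbf E(z'-\theta)^2\le1/b$.

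Let $0<\eta\le1$. By Lemma 4.1 and Chebyshev's inequality, both
$$|\hat z-\beta\theta|\le\eta/128,\qquad|\hat z'-\theta|\le\eta/128$$
hold except with probability $O(1/(b\eta^2))$. Suppose they hold. If $\hat z'\ge1/4$, which the load condition then guarantees, we get $|\hat z/\hat z'-\beta|\le\eta/16$. On $[0,2\tau]$, the slope of $(1-1/\tau)^g$ has magnitude at least $1/(16\tau)$. The report is therefore within $\eta\tau$ of $\min\{f_v,2\tau\}$. If $\hat z'<1/4$, the report $0$ satisfies the upper bounds.

For (a), take $\eta=1/4$, so that a repetition fails with probability at most $b^{-1/2}/4$. For (b), take $\eta=\epsilon/8$, so that it fails with probability at most $1/16$. ∎

**Small Frequencies.** By the equality case of Cauchy–Schwarz, a nonempty bucket of a small-frequency table contains exactly one nonzero entry if and only if
$$\Big(\sum\alpha_e\Big)\Big(\sum e^2\alpha_e\Big)=\Big(\sum e\alpha_e\Big)^2.$$
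In that case the bucket reveals the entry.

To decode a snapshot, process the tables in order, extracting such entries and subtracting them from the later tables. Decoding succeeds exactly when the extracted entries account for the total count, which we can check. It takes $O(Hb\ell)$ time and yields $O(Hb)$ entries per repetition.

A successful repetition can then keep $\alpha$ explicitly under further updates. Let $N_v$ be the current number of nonzero entries $\alpha_{v,i}$, and put $\mu(g)=b(1-(1-1/b)^g)$. A successful repetition reports $\mu^{-1}(\min\{N_v,\mu(2b)\})$, and an unsuccessful one reports $0$. Let $\check f_v$ be the median report.

**Lemma 4.3.** *Always $\check f_v\le\min\{3f_v,2b\}$. Except with probability $2^{-R}$, we have $\check f_v\le(1+\epsilon/2)f_v$ and, provided $f_v<2b$ and $\Lambda(b)\le8H$ at the snapshot, $\check f_v\ge(1-\epsilon/2)f_v$.*

*Proof.* We have $N_v\le f_v$, and concavity gives $\mu(g)\ge g/3$ on $[0,2b]$. This proves the first claim. For the rest we may assume $1\le f_v<2b$.

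If $\psi$ is fully random, then $\mathbf EN_v=\mu(f_v)$. Resampling one source changes $N_v$ by at most one, and does so with probability at most $2f_v/b$. The Efron–Stein inequality gives $\operatorname{Var}N_v\le f_v^2/b$.

Emptiness of one or two entries is a rectangle event in $\psi$. With limited independence, Fact 3.1 therefore gives $\mathbf E(N_v-\mu(f_v))^2\le2f_v^2/b$. Since $\mu'\ge1/16$ on $[0,2b]$, the estimate from $N_v$ has error at most $\epsilon f_v/2$ except with probability $1/32$.

Under the load condition, the snapshot has at most $b\Lambda(b)\le Q:=8Hb$ nonzero entries. Suppose at most $Q/4^d$ remain before table $d$. The expected number that collide in this table is at most $Q/(256\cdot8^d)$. More than $Q/4^{d+1}$ thus remain afterwards with probability at most $2^{-d}/64$. Summing over $d$, decoding fails with probability at most $1/32$. The median bound applies with $p=1/16$. ∎

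**Finding Addresses.** To decode a trial of the finder, go through all names. For each name, read a symbol from its bucket in each row by dividing the digit sums by the count modulo $p$. Then decode the resulting word.

Accept the decoded destination if it has this name and its codeword agrees with at least $3\lambda/4$ rows. A bucket with zero count never counts as agreeing. Discard a trial that accepts more than $2C^3H$ destinations. Output the destinations accepted by more than half of the $r_\tau$ trials.

**Lemma 4.4.** *Decoding level $\tau$ takes $O(H\tau^{3/4}\ell^2)$ time, uses working space within the bound for that level, and outputs $O(H)$ destinations. If $\Lambda(\tau)\le8H$, any fixed $v$ with $f_v\ge\tau/2$ is output except with probability $2^{-R/2}$.*

*Proof.* The Berlekamp–Massey decoder uses $O(\lambda)$ field elements and $O(\lambda^2\ell)$ time per name. There are $O(r_\tau H2^\lambda)$ names in all, with $r_\tau=O(\ell)$ and $2^\lambda\lambda^2=O(\tau^{3/4})$. The accepted lists take $O(r_\tau H\ell)$ bits, and the output has size at most $4C^3H$.

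Give destination $w$ the weight $\min\{1,Cf_w/\tau\}$. This bounds the probability that a row samples one of its live pairs. The total weight is at most $8CH$. A trial can miss $v$ in only three ways.

First, the other destinations sharing its name may have total weight above $1/C$. By Markov's inequality, this has probability at most $8/(C2^\lambda)$.

Second, fix names for which this does not happen. The rows are now independent. A row reads the correct symbol unless one of the following occurs:

- No live pair of $v$ is sampled. This has probability at most $2/C$, by Chebyshev's inequality.
- Another destination contributes to the bucket. This has probability at most $1/C+8/C^2\le2/C$.
- The prime divides the nonzero count. This has probability at most $1/C$.

More than $\lambda/4$ rows thus fail with probability at most $2^\lambda(5/C)^{\lambda/4}$.

Third, the trial may be discarded. At most $8C^2H\le C^3H$ names have weight above $1/C$. Any other name sees a nonzero bucket with probability at most $2/C$, independently in each row. It therefore yields an accepted destination with probability at most $2^\lambda(2/C)^{3\lambda/4}$. By Markov's inequality, more than $C^3H$ such names do so with probability at most $4^\lambda(2/C)^{3\lambda/4}$.

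For large $C$, the three probabilities sum to at most $2^{-\lambda}/4$. At least half of the trials miss $v$ with probability at most
$$2^{r_\tau}(2^{-\lambda}/4)^{r_\tau/2}\le2^{-R/2}.\qquad∎$$

## 5 Time-Efficient Top-$k$ Tracking

Decoding is too slow to repeat after each update, so we run it in the background. A frequent destination either was already frequent in a recent snapshot or has received many updates since. The finder catches the first kind, and a counter summary catches the second.

**The Tracking Data Structure.** The tracker holds a collection of *published values*, each attached to a destination and kept current. The *score* of a destination is its largest published value. One balanced tree holds the values by destination. A second holds the destinations by score and is threaded as a sorted list. Publishing, changing or withdrawing a value takes $O(\ell)$ time. A query returns the first $k$ destinations in the list, with their scores.

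Values come from *sessions*. Level $\tau$ divides time into epochs of $E=H\tau$ updates, and the small-frequency tables use $E=Hb$. A session starts at the beginning of each epoch and lasts four epochs. It takes a snapshot at its start, by copy-on-write and a background sweep.

A session is *on duty* in its third epoch. In its fourth it withdraws its values one at a time, keeping the remaining ones current. The session starting at time zero has nothing to decode and is on duty from the beginning. At any time, therefore, the session on duty began at most $3E$ updates ago.

**Maintenance at Level $\tau$.** A session creates records in two ways.

1. In its first epoch, it decodes its snapshot of the finder. In its second, it builds a record for each output destination, copying $O(1+Rb/\tau)$ columns per update from the current pools on a fixed schedule.
2. Throughout its first three epochs, it runs Space-Saving [14] with $16H$ slots on the destinations of all updates, ignoring signs. A destination without a slot takes over a slot with minimum counter. Each update then increments its destination's counter. Taking over a slot discards the old record and starts a new one. Each update to the holder copies the next $\lceil4Rb/\tau\rceil$ of the record's $Rb$ columns.

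A complete record publishes $\tilde f$ if $\tilde f\ge\tau/2$, and publishes $0$ otherwise.

In Space-Saving, a holder's counter is at least its number of updates, and a non-holder's number of updates is at most the minimum counter. Here that minimum never exceeds $3H\tau/(16H)<\tau/4$. A destination with at least $\tau/2$ updates in the session therefore holds a slot, and has held it for at least $\tau/4$ of its own updates. Its record is complete.

**Maintenance for Small Frequencies.** A session decodes its snapshot in the first half of its first epoch, buffering the arriving updates. In the second half it replays them at double speed. It keeps the explicit entries and the counts $N_v$ in search trees ordered first by destination.

In its second epoch, a sweep in destination order publishes the values $\check f_v$. Every destination that the sweep has passed, including any new one, is kept current. A similar sweep withdraws the values in the fourth epoch. The session creates $O(HRb)$ tree entries in total, so each sweep need only process $O(R)$ entries per update.

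**Theorem 5.1.** *Let $\epsilon\le1/3$, $\delta\le1/2$ and $H\le m$. In the model of Section 2, top-$k$ tracking can be done in*
$$O\big(H\epsilon^{-2}\log(H/\delta)\,\ell\log\ell+H\ell^2\big)$$
*bits, with worst-case update time $O(\ell^2)$ and query time $O(k)$. At any given time, with probability at least $1-\delta$, the answers are correct for all admissible $k$ simultaneously.*

*Proof. Space.* Each level has $O(H)$ records of $O(Rb\log\ell+\ell)$ bits. The small-frequency sessions use $O(HRb)$ words. These quantities, the snapshots and the ranking trees all fit within (3).

*Time.* Each update incurs the following costs.

- Background finder decoding costs $\sum_\tau O(1+\ell^2\tau^{-1/4})=O(\ell^2)$.
- There are $\sum_\tau O(1+Rb/\tau)=O(\ell)$ column copies, each costing $O(\ell)$.
- Each of the $O(\ell)$ level sessions spends $O(\ell)$ time on lookups, its slot heap and withdrawals.
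- In each repetition, the update has at most one label and so changes $O(1)$ records. In all, $O(\ell)$ records are changed or completed. Recomputing a median and updating the ranking costs $O(\ell)$ for each.
- The small-frequency sessions cost $O(R\ell)$.

The total is $O(\ell^2)$.

*Correctness.* Fix a time, take the largest admissible $k$, and let $F=f_{v_k}$. We show that, with probability at least $1-\delta$,
$$\operatorname{score}(v)\le\max\{(1+\epsilon/2)f_v,\ F/2\}\quad\text{for all }v,\tag{4}$$
$$\operatorname{score}(v)\ge(1-\epsilon/2)f_v\quad\text{whenever }f_v\ge F/2.\tag{5}$$
Which records exist, and when their columns were copied, depends only on the stream and the finder's coins. We may therefore apply Lemma 4.2 after conditioning on those coins.

For (4), consider a record for $v$ at level $\tau$. Its value is at most $2\tau$, which suffices if $\tau\le F/4$ or $f_v\ge2\tau$. If $f_v<\tau/4$, Lemma 4.2(a) makes its value zero. There are $O(H\ell)$ records to which this can apply.

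In the remaining case, $\tau/4\le f_v<2\tau$ and $f_v>F/16$. By (1), there are $O(H)$ such records. Lemma 4.2(b) bounds their values by $f_v+\epsilon\tau/8\le(1+\epsilon/2)f_v$.

A small-frequency value is at most $F/2$ unless $f_v>F/6$. Lemma 4.3 handles the $O(H)$ remaining values.

For (5), there are at most $2H$ destinations to consider. If $f_v<2b$, then $b>F/4$, so $\Lambda(b)\le4H$ now. The load was at most $7H$ at the snapshot of the session on duty, and Lemma 4.3 applies.

Otherwise, choose the level with $\tau\le f_v<2\tau$. Then $\tau>F/4$, so $\Lambda(\tau)\le7H$ throughout the life so far of the session on duty. If $v$ received at least $\tau/2$ updates in that session, it has a complete record from Space-Saving. If not, its frequency at the snapshot was at least $\tau/2$, and Lemma 4.4 supplies a record. In both cases Lemma 4.2(b) gives (5).

The total failure probability is $O(H)2^{-R/2}+O(H\ell)b^{-R/4}\le\delta$.

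Finally, for $i\le k$, (5) shows that the $i$-th largest score is at least $(1-\epsilon/2)f_{v_i}>F/2$. By (4), its holder $w$ satisfies
$$f_w\ge\frac{1-\epsilon/2}{1+\epsilon/2}f_{v_i}\ge(1-\epsilon)f_{v_i}\ge F/2.$$
Inequalities (4) and (5) then show that its score has relative error at most $\epsilon/2$. ∎

Replacing $\delta$ by $\delta/n$ gives correctness at all times simultaneously. Table 1 summarizes the bounds.

| | Space (bits) | Update time | Query time |
|---|---|---|---|
| Tracking-DCS [7] | $H\epsilon^{-2}\log^5m$ | $\log^3m$ | $k\log m$ |
| Theorem 5.1 | $H\epsilon^{-2}\log(H/\delta)\log m\log\log m+H\log^2m$ | $\log^2m$ | $k$ |

*Table 1: Asymptotic bounds for $m\le n\le m^{O(1)}$ and $1/\epsilon,1/\delta\le m^{O(1)}$.*

## 6 A Matching Lower Bound

We now allow any one-pass algorithm that keeps $S$ bits between updates, with free randomness and unlimited time. The proof has two parts. Lemma 6.1 shows that suitable multiplicities hide the support of a vector unless the algorithm spends $\Omega(\log\log n)$ bits per coordinate. Lemma 6.2 shows that a correct algorithm must retain a constant fraction of the information in that support.

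Conditioning on memory states and extracting two-point components follows Viola [19] and Woodruff and Yang [20]. The smoothing step is Mineka's coupling [15]. Our use of strong data processing follows Hadar et al. [9], and an extra logarithm for many simultaneous instances appears in [16]. The argument for the second term of the bound is essentially that of Jowhari, Sağlam and Tardos [10].

### 6.1 Hiding a Support

Fix integers $r\ge2$ and $q\ge16$. Define
$$L_a=(q!)^{a-1},\qquad A=qL_r,\qquad T_r=1,\qquad T_{a-1}=(2rq^2\,q!\,T_a)^2.$$
Partition $T=\sum_{a=1}^rT_a$ *phases* into groups $\mathcal T_a$ of size $T_a$. For constant $r$, both $A$ and $T$ are $(q!)^{O(1)}$.

Define a random vector $x\in\mathbb Z_{\ge0}^N$ as follows. Independently for each coordinate $c$, let $\kappa_c=0$ with probability $1/2$, and otherwise let $\kappa_c$ be uniform in $\{1,\dots,r\}$. Let all $\xi_{t,c}$ be independent and uniform in $\{1,\dots,q\}$. Set
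$$x_c=0\ \text{ if }\kappa_c=0,\qquad x_c=L_a\sum_{t\in\mathcal T_a}\xi_{t,c}\ \text{ if }\kappa_c=a.$$
The indicator $X$ of the support of $x$ is uniform on $\{0,1\}^N$.

**Lemma 6.1.** *Let $Z_1,\dots,Z_T$ each be uniform on $\{A+1,\dots,2A\}^N$, and suppose they are conditionally independent given a random variable $\Pi$. Draw $(\kappa,\xi)$ independently of $(Z,\Pi)$, and put*
$$V=\sum_tZ_t-x,\qquad\bar I=\frac1r\sum_a\frac1{T_a}\sum_{t\in\mathcal T_a}I(Z_t;\Pi).$$
*Then $V\ge0$ and*
$$I(X;\Pi,V)\le\frac{2N}r+\frac{8r(N+\bar I)}{\log q}.$$

*Proof.* For $t\in\mathcal T_a$, obtain $W_t$ from $Z_t$ by subtracting $L_a\xi_{t,c}$ from each coordinate with $\kappa_c=a$. Then $W_t\in\{1,\dots,2A\}^N$ and $V=\sum_tW_t\ge0$. Writing $\operatorname{Ent}$ for entropy,
$$\sum_cI(\xi_{t,c};W_t\mid\Pi,\kappa)\le\operatorname{Ent}(W_t\mid\Pi,\kappa)-\operatorname{Ent}(Z_t\mid\Pi)\le N+I(Z_t;\Pi).$$

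Fix a coordinate $c$, let $e_c$ be its unit vector, and condition on $\Pi$ and the other labels $\kappa_{-c}$. Let $W_t^0$ and $V^0$ denote the vectors obtained with $\kappa_c=0$. The $W_t^0$ are conditionally independent.

For $t\in\mathcal T_a$, let $\iota_{t,c}$ be the mutual information between $\xi_{t,c}$ and $W_t^0-L_a\xi_{t,c}e_c$ under this conditioning. It is a function of $(\Pi,\kappa_{-c})$. Since $\Pr[\kappa_c=a]=1/(2r)$, the preceding inequality says
$$\sum_c\mathbf E\,\iota_{t,c}\le2r\big(N+I(Z_t;\Pi)\big).\tag{6}$$

Call phase $t$ *good* if $\iota_{t,c}\le\frac12\log q$. We claim the following for $a\ge2$. If at least half of $\mathcal T_{a-1}$ is good, then for every value of $x_c$ possible when $\kappa_c=a$,
$$d_{\rm TV}(V^0,V^0-x_ce_c)\le1/r.\tag{7}$$

Consider a good phase $t\in\mathcal T_{a-1}$, and let $\nu$ be the law of $W_t^0$. By Fano's inequality, the best guess of $\xi_{t,c}$ from the shifted vector errs with probability at least $1/4$. This error is at most $1/q$ times the sum of the pairwise overlaps of the $q$ shifted laws. Hence, for some $1\le s<q$, the vector $g=sL_{a-1}e_c$ satisfies
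$$\sum_w\min\{\nu(w),\nu(w+g)\}\ge\frac1{2q}.$$
Consequently, $\nu$ is a mixture that puts weight $1/(2q)$ on uniform distributions over two-point sets $\{w,w+g\}$.

At least $T'=T_{a-1}/(2q)$ good phases share the same $s$. Reveal, for each of these phases, which component of the mixture was chosen, and reveal all other phases entirely. Then $V^0$ is a fixed vector plus $\operatorname{Bin}(K',1/2)\,g$. Here $K'$ is binomial with at least $T'$ trials and success probability $1/(2q)$.

A $\operatorname{Bin}(K',1/2)$ variable is within total variation distance $(K'+1)^{-1/2}$ of its shift by one. Also $\mathbf E(K'+1)^{-1}\le2q/T'$. Therefore
$$d_{\rm TV}(V^0,V^0+g)\le2q/\sqrt{T_{a-1}}.$$
Now $x_c$ is a multiple of $q!L_{a-1}$ and is at most $qT_aL_a$. So $x_ce_c$ is an integer multiple of $g$, with multiplier at most $q\,q!\,T_a$. The triangle inequality and the definition of $T_{a-1}$ give (7).

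To finish, independence of the labels gives
$$I(X;\Pi,V)\le\sum_cI(X_c;V\mid\Pi,\kappa_{-c}).$$
The information that an observation carries about a fair bit is at most the total variation distance between its two conditional laws. By convexity, we may bound this distance by averaging over $\kappa_c=a\in\{1,\dots,r\}$.

The case $a=1$ contributes at most $1/r$ per coordinate. The cases covered by (7) contribute at most another $1/r$. By Markov's inequality, the hypothesis of (7) fails with probability at most
$$\frac4{T_{a-1}\log q}\sum_{t\in\mathcal T_{a-1}}\mathbf E\,\iota_{t,c}.$$
Summing over $c$, averaging over $a$ and applying (6) proves the lemma. ∎

### 6.2 Recovering Information from a Top-$k$ Query

Fix a constant $0<\gamma<1$, and let $M=\min\{m,n\}$ be sufficiently large in terms of $\gamma$. Assume
$$\epsilon\le\tfrac1{32},\qquad\delta\le\tfrac1{16},\qquad1\le k\le H/8,\qquad H\epsilon^{-2}\log(H/\delta)\le M^{1-\gamma}.\tag{8}$$
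Consider an algorithm that answers one top-$k$ query at the end of the stream, with failure probability at most $\delta$ whenever $U/f_{v_k}\le H$. Set
$$G=\lfloor H/8\rfloor,\quad d=\lceil\epsilon^{-2}\log(H/\delta)\rceil,\quad N=Gd,\quad J=\lfloor\tfrac\gamma2\log M\rfloor,$$
and take $r=2^{16}$ and $q=\lfloor\sqrt{\log n}\rfloor$.

For each *scale* $0\le j<J$ and each $s\in[d]$, reserve a separate set of $2^j$ sources. For $c=(i,s)\in[G]\times[d]$, block $(j,c)$ consists of the pairs from these sources to destination $i$. To *add* a vector $z\in\mathbb Z^N$ at scale $j$ is to add $z_c$ to the count of every pair in block $(j,c)$, using unit updates.

The stream begins with $T$ phases. Phase $t$ adds an independent uniform vector $Z_{t,j}\in\{A+1,\dots,2A\}^N$ at every scale $j$. Let $\sigma_t$ be the memory state after phase $t$. Let $\omega$ contain all the algorithm's coins, with a separate tape for the fresh coins of each part of the stream. Define
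$$\Pi_j=\big(\omega,\sigma_1,\dots,\sigma_T,(Z_{t,>j})_{t\le T}\big).$$

Given $\omega$, fixing the states imposes a separate condition on the input of each phase. The vectors $Z_{1,j},\dots,Z_{T,j}$ are therefore independent given $\Pi_j$, and
$$I(Z_{t,j};\Pi_j)=I(Z_{t,j};\sigma_t\mid\omega,\sigma_{t-1},Z_{t,>j}).$$
By the chain rule, these quantities sum over $j$ to at most $S$. We can thus fix a scale $j$ for which Lemma 6.1 applies with $\Pi=\Pi_j$ and $\bar I\le S/J$.

Continue the stream by deleting everything at scales above $j$ and subtracting $V=\sum_tZ_{t,j}-x$ at scale $j$. No count becomes negative. The memory state is now a function of $\mathcal W=(\Pi_j,V)$. All blocks at lower scales are live, and block $(j,c)$ is live exactly when $X_c=1$.

**Lemma 6.2.** $I(X;\mathcal W)\ge2^{-14}N$.

*Proof.* Let $\Delta=2^jd$. End the stream by adding a vector $Y\in\{0,1\}^N$ at scale $j$ and creating $k-1$ extra destinations of frequency $2\Delta$. The sources fit in $[m]$ because $d2^J\le m$. The whole stream has length $O(Hd2^JAT)\le n^{1-\gamma/2+o(1)}\le n$.

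Write $X_i,Y_i\in\{0,1\}^d$ for the coordinates belonging to destination $i\in[G]$. Its frequency is
$$f_i=\Delta-d+2^j|X_i\vee Y_i|\le2\Delta.$$

Under the law $P_0$, let $Y$ be uniform and independent of everything else. Under $P_i$, change only $Y_i$: each of its bits independently differs from the corresponding bit of $X_i$ with probability $(1+\rho)/2$, where $\rho=32\epsilon$. Every destination in $[G]$ then has expected frequency $\bar f=7\Delta/4-d$, except that destination $i$ has expected frequency $\bar f+8\epsilon\Delta$ under $P_i$.

By Hoeffding's inequality, under any of these laws, all $G$ frequencies are within $\epsilon\Delta$ of their means except with probability $2Ge^{-2\epsilon^2d}\le\delta$. On that event, $f_{v_k}=\max_{i\in[G]}f_i\ge\Delta/2$ and $U\le2\Delta(G+k)\le H\Delta/2$. The promise therefore holds.

Let $\mathcal E_i$ be the event that $i$ is the only member of $[G]$ returned and that its estimate exceeds $\bar f+4\epsilon\Delta$. These events are disjoint and are determined by $(\mathcal W,Y)$.

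Suppose the frequencies are concentrated as above and the answer is correct. Under $P_i$, every returned frequency is at least $\bar f+5\epsilon\Delta$. The list thus consists of $i$ and the extra destinations, and the estimate for $i$ is at least $\bar f+5\epsilon\Delta$. Under $P_0$, no member of $[G]$ receives an estimate above $\bar f+3\epsilon\Delta$. Hence
$$P_i(\mathcal E_i)\ge1-2\delta,\qquad\sum_iP_0(\mathcal E_i)\le2\delta.$$
View $P_i$ and $P_0$ as laws of $(\mathcal W,Y)$. Data processing and convexity give
$$\frac1G\sum_iD(P_i\|P_0)\ge\frac78\log\frac G{2\delta}-1\ge\frac17\log\frac H\delta.\tag{9}$$
The last step uses $\log(G/(2\delta))\ge3$, $G\ge H/16$ and $\log(H/\delta)\ge7$.

On the other hand, $D(P_i\|P_0)=I(\mathcal W;Y_i)$, computed under $P_i$. A bit with bias $\beta$ has entropy deficiency $\sum_{a\ge1}\beta^{2a}/(2a(2a-1)\ln2)$. The noise multiplies each posterior bias by $-\rho$, so it multiplies information about a fair bit by at most $\rho^2$. Consequently,
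$$I(\mathcal W;Y_i)\le\sum_sI(\mathcal W,X_{i,<s};Y_{i,s})\le\rho^2\sum_sI(\mathcal W,X_{i,<s};X_{i,s})=\rho^2I(\mathcal W;X_i).$$
The $X_i$ are independent, so (9) yields
$$I(X;\mathcal W)\ge\sum_iI(X_i;\mathcal W)\ge\frac{G\log(H/\delta)}{7\rho^2}\ge2^{-14}Gd.\qquad∎$$

**Theorem 6.3.** *Under (8), with $M=\min\{m,n\}$ sufficiently large, any one-pass algorithm that answers one top-$k$ query under the promise $U/f_{v_k}\le H$ uses*
$$\Omega\big(H\epsilon^{-2}\log(H/\delta)\log M\log\log n+k\log m\log M\big)$$
*bits. The implied constant depends only on $\gamma$.*

*Proof.* Lemmas 6.1 and 6.2 give
$$2^{-14}N\le2^{-15}N+2^{19}(N+S/J)/\log q.$$
Thus $S=\Omega(JN\log q)$, which is the first term.

For the second term, use a different stream. For each $0\le j<J$, choose $k$ destinations and give each of them $2^j$ sources. Every one of these $kJ$ destinations is drawn uniformly from its own range of $\lfloor m/(kJ)\rfloor$ addresses.

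Given the choices at scales above $j$, we can delete those scales. Then $U/f_{v_k}\le2k\le H$, and the only correct list consists of the destinations at scale $j$. Fano's inequality and the chain rule over the scales give
$$S\ge J\big((1-\delta)k\log\lfloor m/(kJ)\rfloor-1\big)=\Omega(k\log m\log M).\qquad∎$$

Combining Theorem 5.1 with Theorem 6.3 for $k=\lfloor H/8\rfloor$ gives the following.

**Corollary 6.4.** *Suppose $m\le n\le m^{O(1)}$, $\epsilon\le1/32$, $m^{-O(1)}\le\delta\le1/16$, $H\ge8$, and $H\epsilon^{-2}\log(H/\delta)\le m^{1-\gamma}$ for a constant $\gamma>0$. When $k$ is chosen at query time, the space complexity of top-$k$ tracking is*
$$\Theta\big(H\epsilon^{-2}\log(H/\delta)\log m\log\log m+H\log^2m\big).$$
*The same holds for a fixed $k\le H/8$ if either $k=\Theta(H)$ or $\epsilon^{-2}\log(H/\delta)\log\log m=\Omega(\log m)$.*

## 7 Conclusions

In the range of Corollary 6.4, top distinct frequencies can be tracked under deletions in optimal space, with polylogarithmic worst-case update time and query time linear in the output. The results are asymptotic, and we have not optimized the constants.

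Two questions remain open. When $k$ is fixed in advance and much smaller than $H$, our bounds on the second term are $k\log^2m$ and $H\log^2m$, and we do not know which is right. We also do not know whether the update time can be reduced while keeping optimal space.

## References

[1] Y. Afek, A. Bremler-Barr, E. Cohen, S. Landau Feibish, and M. Shagam. "Efficient Distinct Heavy Hitters for DNS DDoS Attack Detection". arXiv:1612.02636, 2016.

[2] N. Barkay, E. Porat, and B. Shalem. "Feasible Sampling of Non-strict Turnstile Data Streams". arXiv:1209.5566, 2012.

[3] G. Cormode and S. Muthukrishnan. "Space Efficient Mining of Multigraph Streams". In *PODS*, 2005.

[4] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. "Efficient Approximation of Product Distributions". *Random Structures and Algorithms*, 1998.

[5] N. Fleischhacker, K. G. Larsen, M. Obremski, and M. Simkin. "Invertible Bloom Lookup Tables with Less Memory and Randomness". In *ESA*, 2024.

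[6] S. Ganguly. "Counting Distinct Items over Update Streams". *Theoretical Computer Science*, 2007.

[7] S. Ganguly, M. Garofalakis, R. Rastogi, and K. Sabnani. "Streaming Algorithms for Robust, Real-Time Detection of DDoS Attacks". Bell Labs manuscript, November 2006.

[8] M. B. Giles. "Multilevel Monte Carlo Path Simulation". *Operations Research*, 2008.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. "Communication Complexity of Estimating Correlations". In *STOC*, 2019.

[10] H. Jowhari, M. Sağlam, and G. Tardos. "Tight Bounds for $L_p$ Samplers, Finding Duplicates in Streams, and Related Problems". In *PODS*, 2011.

[11] D. M. Kane, J. Nelson, and D. P. Woodruff. "An Optimal Algorithm for the Distinct Elements Problem". In *PODS*, 2010.

[12] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. "Heavy Hitters via Cluster-Preserving Clustering". In *FOCS*, 2016.

[13] T. Locher. "Finding Heavy Distinct Hitters in Data Streams". In *SPAA*, 2011.

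[14] A. Metwally, D. Agrawal, and A. El Abbadi. "Efficient Computation of Frequent and Top-$k$ Elements in Data Streams". In *ICDT*, 2005.

[15] J. Mineka. "A Criterion for Tail Events for Sums of Independent Random Variables". *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1973.

[16] M. Molinaro, D. P. Woodruff, and G. Yaroslavtsev. "Beating the Direct Sum Theorem in Communication Complexity with Implications for Sketching". In *SODA*, 2013.

[17] M. H. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

[18] S. Venkataraman, D. Song, P. Gibbons, and A. Blum. "New Streaming Algorithms for Fast Detection of Superspreaders". In *NDSS*, 2005.

[19] E. Viola. "The Communication Complexity of Addition". *Combinatorica*, 2015.

[20] D. P. Woodruff and G. Yang. "Separating $k$-Player from $t$-Player One-Way Communication, with Applications to Data Streams". In *ICALP*, 2019. arXiv:1905.07135.

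[21] M. Yoon, T. Li, S. Chen, and J.-K. Peir. "Fit a Spread Estimator in Small Memory". In *INFOCOM*, 2009.
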